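# Shared Critical Subspaces of Feedforward and Feedback Controllability: A Short Proof for Stable Symmetric Dynamics with Identity Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Frank and Bouchard (2024) compared feedforward and feedback measures of controllability over orthonormal $d$-dimensional readouts of a linear system. Their main theorem assumes an identity input matrix and a stable symmetric dynamics matrix with distinct eigenvalues. They show that the span of the $d$ slowest modes then maximizes the feedforward objective and is a critical point of the feedback objective. Their proof differentiates the Newton–Kleinman iterates of a Riccati equation and passes to the limit. We give a proof that uses only completion of a square and one reflection, and that covers all three regulator equations in their paper. For the regulator used in their proof, and under the same assumptions, we also show that the two objectives have exactly the same critical points and that the slow subspace is the unique global optimizer of both. A two-dimensional example shows that these two further conclusions fail for the other two regulators.

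## 1 Introduction

Control theory offers several ways to rank the subspaces of a dynamical system. Kumar, Frank and Bouchard [2024], henceforth KFB, interpret Principal Components Analysis (PCA) as maximizing feedforward controllability (FFC). They introduce Feedback Controllability Components Analysis (FCCA) to optimize a corresponding measure of feedback controllability (FBC). Their Theorem 2 is the baseline for comparing the two. For stable symmetric dynamics with distinct eigenvalues and identity input, the slow subspace is critical for both objectives.

The only proof we know of is the original one. It approximates the Riccati solution by Newton–Kleinman iterates [Kleinman, 1968] and perturbs each iterate along a basis of tangent directions. It then treats systems of six equations to first order, in two cases, and exchanges a limit with a derivative. KFB report global optimality for the feedback objective only for the reduction from two dimensions to one.

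Related objectives arise in sensor and actuator design. Belabbas [2015] characterized the critical points of a weighted trace of the Riccati solution by a commutation condition, and counted them for generic weights and small sensor gain. Chen [2018] studied the linear quadratic Gaussian cost for stable symmetric dynamics with distinct eigenvalues, and showed that the slowest mode is optimal for one sensor and one actuator of small gain. Both Chen [2018] and Geshkovski and Zuazua [2021] use the invariance of a design cost under orthogonal maps that commute with the dynamics.

Here, we show that this invariance already accounts for the feedback half of the KFB theorem. Reflection through a span of eigenvectors preserves the objective and reverses every first order perturbation of that subspace, so the derivative vanishes. This is an instance of the principle of symmetric criticality [Palais, 1979], and we verify it directly. Differentiability comes from solving the Riccati equations by completing the square, a standard device (see, e.g., Sial and Halder [2025]). For the feedforward half we use the classical Lagrange multiplier argument for PCA.

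The wording of the KFB theorem also suggests two stronger statements that its proof does not reach: that the critical sets are equal, and that the optimizers are equal. We prove both for the regulator used in that proof, by means of a trace identity. No result from the papers above is used in our proofs.

## 2 Controllability objectives of symmetric linear systems

We consider the system $\dot x=Ax+Bu$, $y=Cx$, with $x\in\mathbb R^N$. Throughout, we make the assumptions of KFB:

$$B=I,\qquad A=A^\top,\qquad \text{the eigenvalues of } A \text{ are distinct and negative.}\tag{H}$$

Fix $1\le d\le N$. The readout ranges over the compact manifold $\Omega=\{C\in\mathbb R^{d\times N}: CC^\top=I_d\}$, and critical points are always taken on $\Omega$. We write

$$S=-A,\qquad M=C^\top C.$$

After an orthogonal change of coordinates, $S=\operatorname{diag}(s_1,\dots,s_N)$ with $0<s_1<\dots<s_N$.

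All objectives below depend on $C$ only through its row space, so we identify the two. We call $C$ *modal* if its row space is invariant under $A$, or equivalently if $MS=SM$. By (H), the modal subspaces are the $\binom Nd$ spans of $d$ coordinate vectors. The *slow subspace* $V_d=\operatorname{span}(e_1,\dots,e_d)$ belongs to the $d$ largest eigenvalues of $A$.

### 2.1 The Feedforward Objective Is a Log Determinant

The controllability Gramian is $\Pi=\int_0^\infty e^{2At}\,dt=(2S)^{-1}$. The FFC objective, to be maximized, is

$$F=\log\det C\Pi C^\top .$$

### 2.2 The Feedback Objective Depends on a Choice of Regulator

The FBC objective, to be minimized, is $\operatorname{Tr}(PQ)$. The Kalman filter error covariance $Q$ is the positive semidefinite solution of

$$AQ+QA+I-QMQ=0.\tag{1}$$

KFB write down three Riccati equations for the positive semidefinite regulator matrix $P$. Under (H) they read

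$$AP_1+P_1A+I-P_1MP_1=0,\tag{2}$$

$$AP_2+P_2A+M-P_2^2=0,\tag{3}$$

$$AP_3+P_3A+\Pi^{-2}-P_3\Pi M\Pi P_3=0.\tag{4}$$

We set $J_k=\operatorname{Tr}(P_kQ)$. The appendix of KFB specifies eq. 2 as the regulator for their theorem, so the FBC objective in their proof is $J_1=\operatorname{Tr}(Q^2)$. Eq. 3 is the regulator of their main text (their eq. 6). Eq. 4 is the variant on which the FCCA estimator is based (their eq. 9).

## 3 Symmetric dynamics align the feedforward and feedback objectives

Our first theorem contains everything that KFB establish in proving their Theorem 2, namely that $V_d$ maximizes $F$ and is critical for $J_1$.

**Theorem 1.** *Assume (H).*

1. *The critical points of $F$ are exactly the modal subspaces, and $V_d$ is its unique global maximizer.*
2. *Every modal subspace, and in particular $V_d$, is a critical point of $J_1$, $J_2$ and $J_3$.*

The KFB theorem therefore cannot be read as saying that $V_d$ is the only critical point, which is false whenever $d<N$. The two other strong readings hold for the objective used in their proof.

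**Theorem 2.** *Assume (H). The objectives $F$ and $J_1$ have exactly the same critical points, and $V_d$ is the unique global minimizer of $J_1$.*

Both proofs are in the Appendix. The intuition for Theorem 1 is that the system is indifferent to the sign of each eigenvector. Flipping the signs of the unobserved modes exchanges a tilt of a modal readout with the opposite tilt, so the two tilts have the same cost. For Theorem 2, stationarity forces a sum of three nonnegative terms to vanish, which makes the readout modal. It then remains to compare finitely many explicit values.

## 4 Global optimality depends on the regulator

The restriction to $J_1$ in Theorem 2 is necessary.

**Proposition 1.** *There is a system satisfying (H), with $N=2$ and $d=1$, for which $J_2$ and $J_3$ each have a critical point that is not modal, and $V_1$ minimizes neither.*

The example is given in Appendix A.3.

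## 5 Discussion

Under (H), the criticality of the slow subspace for the feedback objective is a consequence of symmetry, and it holds for all three regulators. Optimality is a finer property. It holds for $J_1$ in every dimension, but can fail for $J_2$ and $J_3$. In particular, the minimizer of $J_3$ can differ from the PCA subspace even when $A$ is symmetric. We have not treated nonsymmetric $A$, general $B$, or the finite-window estimator that KFB apply to data.

## A Appendix

We write $[Y,Z]=YZ-ZY$ and $\{Y,Z\}=YZ+ZY$. The notation $Y\succ0$ means that $Y$ is symmetric positive definite. We use two elementary facts.

**(L)** If $Y\succ0$, the Lyapunov equation $\{Y,Z\}=H$ has the unique solution $Z=\int_0^\infty e^{-tY}He^{-tY}\,dt$. In particular, $H\succ0$ implies $Z\succ0$.

**(T)** The orthogonal group acts transitively on $\Omega$, so the tangent vectors at $C$ are the velocities of the curves $Ce^{tK}$ with $K^\top=-K$. Along such a curve, $\dot M=[M,K]$ at $t=0$.

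### A.1 Proof of Theorem 1

We treat the FFC objective by Lagrange multipliers. We then solve the Riccati equations and apply a reflection to the solutions.

**FFC Objective Function**

**Lemma 1.** *The critical points of $F$ are the modal subspaces, and $V_d$ is the unique maximizer.*

*Proof.* The Euclidean gradient of $F$ is $\Gamma=2(C\Pi C^\top)^{-1}C\Pi$, and $C$ is critical if and only if $\Gamma=\Lambda C$ for a symmetric multiplier $\Lambda$. If this holds, the rows of $C\Pi$ lie in the row space of $C$. That space is then invariant under $\Pi=(2S)^{-1}$, so $C$ is modal. Conversely, a modal $C$ satisfies $C\Pi=(C\Pi C^\top)C$, so $\Gamma=2C$.

By compactness, $F$ attains its maximum, and every maximizer is critical. On $\operatorname{span}(e_i:i\in\mathcal I)$ we have $F=-\sum_{i\in\mathcal I}\log(2s_i)$, which is largest exactly when $\mathcal I=\{1,\dots,d\}$. $\square$

**FBC Objective Function**

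**Lemma 2.** *Let $R=(S^2+M)^{1/2}\succ0$. The unique positive semidefinite solutions of eqs. 1–4 are*

$$Q=P_1=(R+S)^{-1},\qquad P_2=R-S,\qquad P_3=4SQS.\tag{5}$$

*These formulas define smooth functions of the symmetric matrix $M$ on the open set where $S^2+M\succ0$.*

*Proof.* A positive semidefinite solution of eq. 1 is invertible, since $Qv=0$ gives $v^\top v=0$. Multiplying on both sides by $X=Q^{-1}\succ0$ turns eq. 1 into the equivalent equation

$$(X-S)^2=S^2+M.$$

The matrix $X=R+S$ solves it. Any solution $X\succ0$ satisfies $\{X,X-S\}=X^2+M\succ0$, so $X-S\succ0$ by (L), and hence $X-S=R$.

Eq. 2 is eq. 1. Eq. 3 says $(P_2+S)^2=S^2+M$, with $P_2+S\succ0$. Eq. 4 says that $\Pi P_3\Pi$ solves eq. 1.

Finally, the derivative of $R\mapsto R^2$ is $\{R,\cdot\}$, which is invertible by (L). The square root is therefore smooth by the inverse function theorem. $\square$

**Lemma 3.** *Every modal subspace is critical for $J_1$, $J_2$ and $J_3$.*

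*Proof.* Regard $J_k$ as a function of $M$ through eq. 5. If $M$ is modal, the reflection $U=2M-I$ commutes with $S$. Conjugating the argument of eq. 5 by $U$ therefore conjugates $R$, $Q$ and $P_k$ by $U$, and leaves $J_k$ unchanged. Since $UM=MU=M$, we have $UMU=M$ and

$$U[M,K]U=MKU-UKM=-[M,K].$$

Thus, for skew symmetric $K$ and small $t$,

$$J_k\big(M+t[M,K]\big)=J_k\big(M-t[M,K]\big).$$

The derivative at $t=0$ vanishes, so $M$ is critical by (T). $\square$

Lemmas 1 and 3 prove Theorem 1, and with it the result of KFB.

### A.2 Proof of Theorem 2

We first exclude other critical points of $J_1$, and then compare the modal ones.

**Lemma 4.** *Every critical point of $J_1$ is modal.*

*Proof.* Let $C$ be critical, and write $X=R+S=Q^{-1}$. By (L), there is a matrix $G\succ0$ with $\{R,G\}=Q^3$.

*Step 1: $G$ commutes with $M$.* This is the analogue of the commutation condition of Belabbas [2015]. Along a curve as in (T), we have $\{R,\dot R\}=\dot M$ and $\dot Q=-Q\dot RQ$. Hence

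$$0=\dot J_1=-2\operatorname{Tr}(Q^3\dot R)=-2\operatorname{Tr}(G\dot M)=-2\operatorname{Tr}([G,M]K).$$

Taking for $K$ the skew symmetric matrix $[G,M]$ gives $[G,M]=0$.

*Step 2: the matrix*

$$D=\{X,G\}=Q^3+\{S,G\}\tag{6}$$

*commutes with $S$ and is positive definite.* Since $Q^3$ commutes with $R+S$, we have $[Q^3,S]=-[Q^3,R]$. The identity $[\{Y,G\},Y]=[G,Y^2]$, applied with $Y=R$ and $Y=S$, then gives

$$[D,S]=-[G,R^2]+[G,S^2]=-[G,M]=0.$$

The $s_i$ are distinct, so $D$ is diagonal. Its diagonal entries are $(Q^3)_{ii}+2s_iG_{ii}>0$.

*Step 3: the skew symmetric matrix $W=[X,G]$ vanishes.* Expanding $D=XG+GX$ gives

$$[D,G]=\{W,G\},\qquad [D,Q]=XGQ-QGX=\{W,Q\}.$$

Now take the commutator of $D$ with eq. 6. By the product rule and $[D,S]=0$,

$$
\begin{aligned}
0&=[D,Q^3]+\{S,[D,G]\}\\
&=(Q^3W+WQ^3)+2(Q^2WQ+QWQ^2)+(SWG+GWS)+(SGW+WGS).
\end{aligned}\tag{7}
$$

For symmetric $Y,Z$, let $\beta(Y,Z)=\operatorname{Tr}(W^\top YWZ)$. This bilinear form is symmetric because $W^\top=-W$. If $Y,Z\succ0$, then $\beta(Y,Z)=\|Y^{1/2}WZ^{1/2}\|_F^2$, which is positive unless $W=0$.

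Multiply eq. 7 by $W^\top$ and take the trace. The four groups of terms contribute, in order,

$$2\beta(Q^3,I),\qquad 4\beta(Q^2,Q),\qquad 2\beta(S,G),\qquad \beta(\{S,G\},I).$$

Substituting $\{S,G\}=D-Q^3$, we obtain

$$0=\beta(D+Q^3,I)+4\beta(Q^2,Q)+2\beta(S,G).$$

Every argument of $\beta$ here is positive definite, so $W=0$.

*Step 4: $M$ commutes with $S$.* Since $X$ commutes with $G$,

$$0=[X,Q^3]=[X,\{R,G\}]=\{[X,R],G\}.$$

By (L), $[X,R]=0$. Hence $S=X-R$ commutes with $R$, and so with $M=R^2-S^2$. $\square$

**Lemma 5.** *Among modal subspaces, $V_d$ is the unique minimizer of $J_1$.*

*Proof.* Let $q(s)=(s+\sqrt{s^2+1})^{-1}$, so that $2sq(s)+q(s)^2=1$. On $\operatorname{span}(e_i:i\in\mathcal I)$, eq. 5 shows that $Q$ is diagonal, with entries $q(s_i)$ for $i\in\mathcal I$ and $1/(2s_i)$ otherwise. Therefore

$$J_1=\sum_{i=1}^N\frac1{4s_i^2}-\sum_{i\in\mathcal I}g(s_i),$$

where

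$$g(s)=\frac1{4s^2}-q(s)^2=\frac{q(s)^2}{2s}\left(\frac1{2s}+q(s)\right).$$

Both factors in the last expression are positive and strictly decreasing for $s>0$. So $J_1$ is smallest exactly when $\mathcal I=\{1,\dots,d\}$. $\square$

By Theorem 1 and Lemma 4, the critical points of both $F$ and $J_1$ are exactly the modal subspaces. By compactness, $J_1$ attains its minimum. Every minimizer is critical, hence modal, and so equals $V_d$ by Lemma 5. This proves Theorem 2. $\square$

### A.3 Proof of Proposition 1

Let $Z=2SQ$. By eq. 5, $J_2=N-\operatorname{Tr}Z$ and $J_3=\operatorname{Tr}(Z^2)$. Take $N=2$, $d=1$ and $S=\gamma\operatorname{diag}(2,9)$, with $\gamma=4928^{-1/2}$.

At the modal readout $e_i^\top$, the matrix $Z$ is diagonal, with entries $1$ and $z_i=2s_iq(s_i)=1-q(s_i)^2$. Thus $J_2=1-z_i$ and $J_3=1+z_i^2$, where

$$z_2>z_1=\frac4{2+\sqrt{4932}}>\frac1{56}.$$

At $C_*=(1,1)/\sqrt2$ we have

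$$R=\gamma\begin{pmatrix}38&32\\32&39\end{pmatrix},\qquad Z=\frac1{56}\begin{pmatrix}12&-8\\-36&45\end{pmatrix}.$$

Indeed, this $R$ is positive definite, and every entry of $R^2-S^2$ equals $2464\gamma^2=1/2$. Consequently

$$J_2(C_*)=\frac{55}{56}>J_2(e_1^\top)>J_2(e_2^\top),\qquad J_3(C_*)=\frac{2745}{3136}<1<\min_i J_3(e_i^\top).$$

So $V_1$ minimizes neither objective. Moreover, the maximum of $J_2$ and the minimum of $J_3$ on the circle $\Omega$ are attained at critical points that are not modal. $\square$
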